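# Orthogonal fitting of the generalized logistic function under small normal errors: an existence threshold and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We fit a generalized logistic function, with known saturation level and asymmetry coefficient, by minimizing the sum of the $p$-th powers of orthogonal distances, $p\ge1$. The data are $m$ equally spaced observations of such a function, covering its whole rise, with independent normal errors of standard deviation $\sigma$ in the abscissa and $\kappa\sigma$ in the ordinate. Let $\sigma\to0$ and $m\sigma\to\infty$. We prove that the probability that optimal parameters exist tends to 0 if the duration of the rise, in units of $\sigma$, stays below an explicit threshold, and to 1 if it stays above it. For $\kappa=1$ the threshold is about $0.215$ for least orthogonal absolute deviations and about $0.260$ for total least squares. Above the threshold we find the limiting bias. We also show that exactly one rescaling of the ordinate removes both the threshold and the bias. None of these constants depends on the saturation level or the asymmetry coefficient.*

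**Key words:** *generalized logistic function, least orthogonal absolute deviations, total least squares, errors in variables, phase transition*

**AMS subject classifications:** 65D10, 62J02, 62F12

## 1. Introduction

Growth towards a known saturation level $A>0$ is commonly described by the generalized logistic function

$$f(t;b,c)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad b>0, \tag{1}$$

with a given asymmetry coefficient $\gamma>0$ (see [9]). When both coordinates of the data $(t_i,f_i)$, $i=1,\dots,m$, carry errors, one estimates $b$ and $c$ by minimizing

$$F_p(b,c,\delta)=\sum_{i=1}^m\Big(\big(f_i-f(t_i+\delta_i;b,c)\big)^2+\delta_i^2\Big)^{p/2}. \tag{2}$$

The minimum over $\delta\in\mathbb R^m$ is the sum of the $p$-th powers of the distances from the data to the graph of $f$. The choice $p=1$ gives least orthogonal absolute deviations, and $p=2$ gives total least squares.

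Marošević [7] proved that optimal parameters for $p=1$ exist, among functions monotonic in the same direction as the data, whenever the data are monotonic and $0<f_i<A$. He noted that the same holds for $p=2$. His proof builds on [8] and [11], and its main task is to keep a minimizing sequence from degenerating into a step with a vertical segment. Existence theorems for vertical deviations are given in [4] and, with necessary and sufficient conditions for a related model, in [6].

A large noisy sample which includes the flat parts of the curve satisfies neither hypothesis of [7]. We therefore ask: *if the data really come from (1), with errors in both variables, how probable is it that optimal parameters exist?*

Several related facts are known. A best-fitting ellipse fails to exist with positive probability [2], and noise can drive least squares parameters to infinity [12]. Fazekas, Kukush and Zwanzig [3] showed that orthogonal regression is inconsistent for nonlinear models. For a fixed curve and small errors they found the leading term of the bias and constructed a corrected estimator. Candès and Sur [1] found a sharp existence threshold for the maximum likelihood estimate in binary logistic regression. There the dimension grows, and the obstruction is separability of the data.

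In this paper we show that the two-parameter problem (2) has a sharp existence threshold when the errors are small and normal. We let the steepness of the true curve depend on the noise level, a regime which an expansion for a fixed curve does not reach. Below the threshold a step fits better than every function (1), including the true one, however many observations fall on the rise. Above it we determine the limit of the estimate, and we show how to remove its bias. We have not found a threshold of this kind for orthogonal fitting in the literature.

## 2. The existence problem

We treat all families

$$f(t)=A\,G(ct+d),\qquad c,d\in\mathbb R,$$

where $G:\mathbb R\to(0,1)$ is a fixed $C^1$ function such that

$$G'\ge\alpha\,G(1-G)\quad\text{for some }\alpha>0. \tag{3}$$

The function (1) corresponds to $G(z)=(1+e^{-\gamma z})^{-1/\gamma}$ and $b=e^{-\gamma d}$. In that case $G'=G(1-G^\gamma)$, so (3) holds with $\alpha=\min(1,\gamma)$. The Gompertz function and the normal distribution function also satisfy (3).

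Let $f^0$ be a member of the family with $c=c^0>0$, let $0<\sigma<A/2$, and let

$$t_i=\frac im+\sigma X_i,\qquad f_i=f^0\Big(\frac im\Big)+\sigma Y_i,\qquad i=1,\dots,m. \tag{4}$$

Here $(X_i,Y_i)$ are independent copies of a pair of independent variables $X\sim\mathcal N(0,1)$, $Y\sim\mathcal N(0,\kappa^2)$.

The *rise* of an increasing member $f$ is the interval on which $\sigma\le f\le A-\sigma$. Its length is $\Lambda/c$, where

$$\Lambda=G^{-1}(1-\sigma/A)-G^{-1}(\sigma/A).$$

We denote the rise of $f^0$ by $[t_-,t_+]$ and put

$$w=\frac{t_+-t_-}{\sigma}=\frac{\Lambda}{c^0\sigma}.$$

The threshold is expressed through the corner $V=\{(x,0):x\le0\}\cup\{(0,y):y\ge0\}$ and the functions

$$H(u)=\mathrm E\big[\operatorname{dist}((X-u,Y),V)^p-|Y|^p\big],\qquad h(u)=\mathrm E|X-u|^p,\qquad g(u)=\int_0^1z\,h'(uz)\,dz.$$

Lemma 1 below justifies the following definitions.

- $\kappa_p>1$ is the unique value of $\kappa$ for which $H(0)=0$.
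- For $\kappa<\kappa_p$, the number $w_p(\kappa)$ is twice the unique positive root of $H(u)=u\,g(u)$. For $\kappa\ge\kappa_p$ we put $w_p(\kappa)=0$.
- For $w\ge0$, the number $u_w$ is the unique root of $2H(u)=w\,g(u)$. It has the sign of $\kappa_p-\kappa$.

These numbers do not involve $G$ or $A$.

**Theorem 1.** *Fix $G$ satisfying (3), $A>0$, $p\ge1$, $\kappa>0$ and $0<\zeta<1/2$. For every $\nu>0$ and $j\ge1$ there are $\sigma_0,C>0$ with the following property. Let the data be given by (4), with $\sigma\le\sigma_0$ and $[t_-,t_+]\subset[\zeta,1-\zeta]$. Then, with probability at least $1-C(m\sigma)^{-j}$:*

*(i) If $w\le w_p(\kappa)-\nu$, the functional $F_p$ does not attain its infimum.*

*(ii) If $w\ge w_p(\kappa)+\nu$, or if $\kappa>\kappa_p$ and $w$ is arbitrary, $F_p$ attains its infimum. Every optimal function is increasing, and its rise $[t_-^*,t_+^*]$ satisfies*

$$\Big|\frac{t_-^*-t_-}{\sigma}-u_w\Big|+\Big|\frac{t_+-t_+^*}{\sigma}-u_w\Big|\le\nu(1+w). \tag{5}$$

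In particular, if $w>w_p(\kappa)$ is fixed, $\sigma\to0$ and $m\sigma\to\infty$, the optimal parameter $c^*$ satisfies

$$\frac{c^*}{c^0}\to\frac{w}{w-2u_w}\quad\text{in probability}. \tag{6}$$

For $\kappa<\kappa_p$ this factor exceeds 1, and it tends to infinity as $w$ decreases to $w_p(\kappa)$.

The proof uses four lemmas. The first concerns the function

$$J_w(u,v)=\int_u^\infty H+\int_v^\infty H+w\int_0^1\Big(h\big((1-z)u-zv\big)-\mathrm E|Y|^p\Big)dz,\qquad u+v\le w.$$

It will turn out to be the limiting cost of a curve whose rise starts $u\sigma$ too late and ends $v\sigma$ too early. The line $u+v=w$ corresponds to steps.

**Lemma 1.** *The numbers $\kappa_p$, $w_p(\kappa)$, $u_w$ are well defined and have the properties stated above. The root $u_w$ is continuous in $w$, and $|u_w|\le|u_0|$. The numbers $u_w-w/2$ and $H(w/2)-(w/2)g(w/2)$ are positive for $0\le w<w_p(\kappa)$ and negative for $w>w_p(\kappa)$. The function $J_w$ has exactly one minimizer, namely $u=v=\min(u_w,w/2)$.*

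**Proof.** Put $k(r)=\mathrm E\operatorname{dist}((r,Y),V)^p$. For $r>0$,

$$k(r)=\tfrac12r^p+\tfrac12\mathrm E(r^2+Y^2)^{p/2},\qquad k(-r)=\tfrac12\mathrm E|Y|^p+\tfrac12\mathrm E\min(r,|Y|)^p. \tag{7}$$

Hence $k'(r)>\frac p2r^{p-1}>-k'(-r)>0$ for $r>0$. If $\varphi$ is the standard normal density, then

$$H'(u)=-\varphi(u)\int_{\mathbb R}k'(r)\,e^{-r^2/2-ru}\,dr.$$

The integral is strictly decreasing in $u$, is positive at $u=0$, and tends to $-\infty$ as $u\to\infty$. (This is a simple instance of the variation diminishing property [5].) So there is $\bar u>0$ such that $H'<0$ on $(-\infty,\bar u)$ and $H'>0$ on $(\bar u,\infty)$.

Clearly $H(-\infty)=\infty$. The expression averaged in $H(u)$ vanishes when $|X|+|Y|<u$, so $H$ tends to $0$ at $+\infty$ faster than any power. It follows that $H<0$ on $[\bar u,\infty)$.

The functions $h'$ and $g$ are odd and strictly increasing. Thus $2H-wg$ decreases strictly from $+\infty$ on $(-\infty,\bar u]$ and is negative on $[\bar u,\infty)$. It therefore has a single zero $u_w$, at which its sign changes from plus to minus. Consequently $u_w$ is continuous in $w$, has the sign of $H(0)$, and lies between $0$ and $u_0$. Moreover, $u_w-w/2$ has the sign of $H(w/2)-(w/2)g(w/2)$. The function $H(u)-ug(u)$ is strictly decreasing on $[0,\bar u]$ and negative on $[\bar u,\infty)$. So it has one positive root if $H(0)>0$, and otherwise it is negative for all $u>0$.

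Let $k_1$ be the function $k$ for $\kappa=1$. By scaling,

$$\kappa^{-p}H(0)=\mathrm E\,k_1(X/\kappa)-\mathrm E|X|^p.$$

Since $k_1(r)+k_1(-r)$ is strictly increasing for $r>0$, this expression is strictly decreasing in $\kappa$. It tends to $-\frac12\mathrm E|X|^p$ as $\kappa\to\infty$. By (7),

$$4H(0)=\mathrm E\big[|X|^p+(X^2+Y^2)^{p/2}+\min(|X|,|Y|)^p-3|Y|^p\big]>2\,\mathrm E\big[|X|^p-|Y|^p\big], \tag{8}$$

so $H(0)>0$ for $\kappa=1$. Hence $H(0)$ has the sign of $\kappa_p-\kappa$ for a unique $\kappa_p>1$.

It remains to minimize $J_w$. If $(u,v)\to\infty$ in the half-plane $u+v\le w$, then $\min(u,v)\to-\infty$ and $J_w\to\infty$. So a minimizer exists. If $u\ge v$ and $u>\bar u$, then

$$\partial_uJ_w\ge-H(u)+w\int_0^1(1-z)\,h'\big((1-2z)u\big)\,dz>0,$$

and decreasing $u$ lowers $J_w$. Since $J_w$ is symmetric, all minimizers satisfy $u,v\le\bar u$. On that set $J_w$ is strictly convex, so the minimizer is unique and lies on the diagonal. Finally,

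$$\frac{d}{du}J_w(u,u)=w\,g(u)-2H(u),$$

which gives the stated minimizer. $\square$

**Reduction to sequences.** Put $N=m\sigma$. If Theorem 1 were false, there would be a sequence of models whose $n$-th term has $\sigma\le1/n$ and failure probability greater than $nN^{-j}$. This forces $N\to\infty$. Passing to a subsequence, we may assume that the same part of the theorem fails throughout, and that

$$\sigma\to0,\qquad N\to\infty,\qquad w\to w_\infty\in[0,\infty].$$

We work along such a sequence, and all assertions refer to its sufficiently late terms. Constants $C$ do not depend on the term. An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-j})$ for every $j$. It suffices to show that the conclusions of the theorem hold w.h.p.

For independent centred variables $\xi_i$, Rosenthal's inequality [10] states that

$$\mathrm E\Big|\sum\xi_i\Big|^{2j}\le C_j\Big(\big(\sum\mathrm E\xi_i^2\big)^j+\sum\mathrm E|\xi_i|^{2j}\Big).$$

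Consequently, if $\xi_i$ are independent, $N'\ge1$, and $\sum\mathrm E|\xi_i|^q\le C_qN'$ for every $q\ge1$, then for every $\eta>0$

$$\mathrm P\Big(\Big|\sum(\xi_i-\mathrm E\xi_i)\Big|>\eta N'\Big)\le C_{j,\eta}\,N'^{-j}. \tag{9}$$

**Change of scale.** Put $x=(t-t_-)/\sigma$, $y=f/\sigma$, $R=A/\sigma$, $L=\zeta/\sigma$, and

$$\psi(y)=\frac{G^{-1}(y/R)-G^{-1}(1/R)}{\Lambda},\qquad 0<y<R.$$

Then $\psi(1)=0$ and $\psi(R-1)=1$. By (3),

$$0<\psi'(y)\le\frac{\varepsilon}{\min(y,R-y)},\qquad\text{where }\ \varepsilon=\frac{2}{\alpha\Lambda}\to0. \tag{10}$$

The increasing members of the family have the graphs

$$\Gamma_{a,\beta}:\quad x=a+\beta\psi(y),\qquad a\in\mathbb R,\quad\beta=\frac{\Lambda}{c\sigma}>0.$$

The rise of $\Gamma_{a,\beta}$ is $[a,a+\beta]$, and the true curve is $\Gamma_{0,w}$. Integrating (10), we see that the points of $\Gamma_{a,\beta}$ satisfy

$$y\le e^{-(a-x)/(\beta\varepsilon)}\ \text{ if }x\le a,\qquad R-y\le e^{-(x-a-\beta)/(\beta\varepsilon)}\ \text{ if }x\ge a+\beta. \tag{11}$$

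The half-turn $(x,y)\mapsto(w-x,R-y)$ exchanges the two ends of the curves and preserves these estimates. The words "by symmetry" refer to it.

Let $\Gamma_{a,0}=S_a$ be the step formed by $(-\infty,a]\times\{0\}$, $\{a\}\times[0,R]$ and $[a,\infty)\times\{R\}$. The curve $\Gamma_{a,\beta}$ is continuous in $(a,\beta)\in\mathbb R\times[0,\infty)$ for the Hausdorff distance.

The data become

$$P_i=(x_i,y_i)=(\theta_i+X_i,\ \mu_i+Y_i),$$

where the *true points* $(\theta_i,\mu_i)$ lie on $\Gamma_{0,w}$. The $\theta_i$ form a grid of mesh $1/N$ on an interval which contains $[-L,w+L]$ and has length $L/\zeta$. Minimizing $F_p$ is equivalent to minimizing

$$Q(\Gamma)=\frac1N\sum_i\big(D_i^p-|Y_i|^p\big),\qquad D_i=\operatorname{dist}(P_i,\Gamma).$$

We write $Q(a,\beta)=Q(\Gamma_{a,\beta})$. This function is continuous for $\beta\ge0$.

Put $\omega(\theta)=(1+|\theta|)^{-2}$ and

$$Z_i=1+|X_i|+|Y_i|+\ln^+\frac1{|y_i|}+\ln^+\frac1{|R-y_i|}.$$

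The $y_i$ have uniformly bounded densities, so each moment of $Z_i$ is uniformly bounded. Apply (9) with $N'=2^lN$ and sum the failure probabilities over $l=0,1,\dots$ This shows that w.h.p. $\sum_{|\theta_i|\le2^l}Z_i^{p+2}\le C2^lN$ for all $l$. Summing over dyadic blocks, we obtain that w.h.p.

$$\frac1N\sum_iZ_i^{p+2}\,\omega(\theta_i/M)\le C\min(M,L)\qquad\text{for all }1\le M\le\infty. \tag{12}$$

Suppose that $M\ge1$ and that $[-M,M]$ contains both $[0,w]$ and $[a,a+\beta]$. Call the index $i$ *far* if $|\theta_i|\ge4MZ_i$, and *near* otherwise. For near indices,

$$1\le25\,Z_i^2\,\omega(\theta_i/M). \tag{13}$$

For far indices put $r_i=|y_i|$ if $\theta_i<0$, and $r_i=|R-y_i|$ if $\theta_i>0$. Then, for $\Gamma=\Gamma_{a,\beta}$,

$$|D_i-r_i|\le e^{-|\theta_i|/(2\beta\varepsilon)},\qquad\big|r_i-|Y_i|\big|\le e^{-|\theta_i|/(2w\varepsilon)}, \tag{14}$$

where the first bound is $0$ if $\beta=0$.

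Indeed, let $\theta_i<0$. The disc of radius $1+|Y_i|$ about $P_i$ lies in the half-plane $x\le\theta_i/2-M$. By (11), the height of $\Gamma$ there is between $0$ and $e^{-|\theta_i|/(2\beta\varepsilon)}\le1$. Since $0<\mu_i\le1$, the disc meets $\Gamma$, so it contains the nearest point. This gives the first bound. The second follows from (11) for the true curve. The case $\theta_i>0$ is the same, using the other half of (11).

**Lemma 2.** *Let $\bar w=\max(1,w)$. There is a constant $B\ge1$ such that w.h.p. every curve $\Gamma$ of the family with $Q(\Gamma)\le Q(0,w)$ is increasing and has its rise $[a,a+\beta]$ in $[-B\bar w,B\bar w]$. If $w_\infty=\infty$, then for each $\eta>0$, w.h.p. all these curves also satisfy $|a|\le\eta w$ and $|w-a-\beta|\le\eta w$.*

**Proof.** Assume (12), and let $M$ be as above. By (13) and (14),

$$D_i^p-|Y_i|^p\ge-CZ_i^{p+2}\omega(\theta_i/M)\quad\text{for all }i.$$

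For a nonincreasing curve this holds trivially with $M=\infty$. For the true curve we have $D_i\le Z_i$, so the corresponding upper bound holds as well, with $M=\bar w$. If the true point $(\theta_i,\mu_i)$ is at distance at least $K$ from $\Gamma$, then $D_i^p-|Y_i|^p\ge2^{1-p}K^p-2Z_i^p$.

Hence there is $C_0$, independent of $K$ and $M$, such that

$$Q(0,w)\le C_0\bar w,\qquad Q(\Gamma)\ge2^{-p}K^p|I|-C_0\min(M,L). \tag{15}$$

Here $I\subset[-M,M]\cap[-L,w+L]$ is any interval of length $|I|\ge1$ such that all true points with $\theta_i\in I$ are at distance at least $K$ from $\Gamma$.

Choose $K\ge1$ with $2^{-p}K^p/4>C_0(2+1/\zeta)$. Suppose that $\Gamma=\Gamma_{a,\beta}$ and

$$\ell_0:=\max(-a,\ a+\beta-w)>8K\bar w.$$

By symmetry let $\ell_0=-a$. Take $M=2\ell_0$ and $\ell=\min(\ell_0,L)$, so that $\ell\ge8K$ and $\ell\ge\zeta\bar w$. We have $\beta\le3\ell_0$ and $\psi(K+1)\le\varepsilon\ln(K+1)\le1/6$. Therefore $\Gamma$ has height at least $K+1$ over $[-\ell/2,0]$, while the true points there have height at most $1$. So (15) applies with $I=[-3\ell/8,-\ell/8]$ and gives

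$$Q(\Gamma)>C_0\ell/\zeta\ge Q(0,w).$$

A nonincreasing curve has height at least $R/2$ over $(-\infty,0]$ or at most $R/2$ over $[w,\infty)$. The same argument excludes it, with $M=\infty$ and $\ell=L$. This proves the first assertion, with $B=8K+1$.

Now let $w\to\infty$. Take $M=Bw$, and choose $K$ anew with $2^{-p}K^p/8>C_0(B+1)$. Put $u=a$ and $v=w-a-\beta$, and suppose that $\max(|u|,|v|)>\eta w$. The affine function $(1-z)u-zv$ then has absolute value at least $\eta w/4$ on one of the intervals $[\frac14,\frac38]$, $[\frac58,\frac34]$.

Let $\theta_i=zw$ with $z$ in that interval. Then $\psi(\mu_i)=z$, so $K+1\le\mu_i\le R-K-1$ by (10). At heights within $K$ of $\mu_i$, the abscissa of $\Gamma$ differs from

$$a+\beta z=\theta_i+(1-z)u-zv$$

by at most $\beta\varepsilon K=o(w)$. Thus $(\theta_i,\mu_i)$ is at distance at least $K$ from $\Gamma$. Now (15), with $|I|=w/8$, gives $Q(\Gamma)>Q(0,w)$. $\square$

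In the next two lemmas $w_\infty<\infty$. We fix

$$M=B(2+w_\infty)+|u_0|,\qquad T=\{(a,\beta):-M\le a\le a+\beta\le M\}.$$

Let $\bar\psi$ equal $0$ on $(-\infty,1]$, $\psi$ on $[1,R-1]$, and $1$ on $[R-1,\infty)$. By (10) it has Lipschitz constant at most $\varepsilon$. The number $z_i=\bar\psi(\mu_i)$ is $\theta_i/w$ truncated to $[0,1]$.

We compare $Q$ with a functional in which each data point is measured against a step of its own:

$$q_i(\tau)=\operatorname{dist}(P_i,S_\tau)^p-|Y_i|^p,\qquad Q^0(a,\beta)=\frac1N\sum_iq_i(a+\beta z_i).$$

Note that $Q^0(a,0)=Q(a,0)$. For $|\tau|\le M$ every true point is within $2M$ of $S_\tau$, so $\operatorname{dist}(P_i,S_\tau)\le CZ_i$. Together with (13) and (14), this gives

$$\sup_{[-M,M]}|q_i|+\operatorname{Lip}_{[-M,M]}q_i\le CZ_i^{p+2}\omega(\theta_i). \tag{16}$$

**Lemma 3.** *W.h.p.,*

$$-C\varepsilon\beta\le Q(a,\beta)-Q^0(a,\beta)\le C\sqrt\varepsilon\qquad\text{for all }(a,\beta)\in T.$$

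The factor $\beta$ in the lower bound will let us exclude arbitrarily steep minimizers.

**Proof.** Let $\beta>0$. Put $s=\beta\varepsilon\le1$, $\Gamma=\Gamma_{a,\beta}$ and $D_i^0=\operatorname{dist}(P_i,S_{a+\beta z_i})$. For far indices, (14) gives $D_i^0=r_i$ and $|D_i-D_i^0|\le Cs\,\omega(\theta_i)$. In view of (12), (13) and $D_i^0\le CZ_i$, it suffices to prove for near indices that

$$-CsZ_i\le D_i-D_i^0\le C\sqrt s\,Z_i. \tag{17}$$

Let $\bar\Gamma$ be the image of $S_a$ under the shear $(x,y)\mapsto(x+\beta\bar\psi(y),y)$, and let $\bar D_i=\operatorname{dist}(P_i,\bar\Gamma)$. The shear and its inverse have Lipschitz constant at most $1+s$, and $\beta|\bar\psi(y_i)-z_i|\le s|Y_i|$. Hence

$$|\bar D_i-D_i^0|\le CsZ_i.$$

The curves $\Gamma$ and $\bar\Gamma$ coincide at heights in $[1,R-1]$. Below height $1$, the curve $\bar\Gamma$ consists of the points $(x,0)$ with $x\le a$ and the points $(a,y)$ with $0<y<1$. Match the former with the point of $\Gamma$ of abscissa $x-\sqrt s$, and the latter with the point of $\Gamma$ of height $\max(y,e^{-1/\sqrt s})$. By (11), matched points are at most $2\sqrt s$ apart. The upper end is symmetric. So $D_i\le\bar D_i+2\sqrt s$, which proves the upper bound in (17).

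For the lower bound we drop the index $i$. Let $P^*=(x^*,y^*)$ be a point of $\Gamma$ nearest to $P=(x,y)$, and suppose that $\bar D>D$. Then $P^*\notin\bar\Gamma$, and by symmetry we may assume that $0<y^*<1$ and $x^*<a$. It is enough to show that

$$\bar D-D\le s\big(8+2\ln^+(1/|y|)\big). \tag{18}$$

Moving $P$ along the segment towards $P^*$ keeps $P^*$ nearest and does not decrease $\bar D-D$. If $y>1$, we move it down to height $1$. So let $y\le1$. If $y\le0$ or $x\ge a$, the segment $PP^*$ meets $\bar\Gamma$, contrary to $\bar D>D$. Thus $0<y\le1$ and $x<a$. It follows that

$$D<\bar D\le\min(y,\ a-x),\qquad\bar D-D\le\min(y^*,\ a-x^*).$$

If $y^*\ge y/4$, then $a-x^*\le s\ln(4/y)$ by (11), and (18) follows.

If $y^*<y/4$, then $D\ge y-y^*>3y/4>3D/4$. Hence $|x-x^*|\le\frac{\sqrt7}4D<\frac23D$, and so $a-x^*>D/3>y/4$. By (11),

$$\bar D-D\le y^*\le\min\big(y/4,\ e^{-y/(4s)}\big).$$

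If $y\le8s\ln(1/y)$, the first entry is at most $2s\ln(1/y)$. Otherwise $e^{-y/(8s)}\le y$. Since also $e^{-y/(8s)}\le8s/y$, the second entry is then at most $8s$. This proves (18). $\square$

**Lemma 4.** *For every $\eta>0$, w.h.p.*

$$|Q(a,\beta)-J_{w_\infty}(a,\ w_\infty-a-\beta)|\le\eta\qquad\text{for all }(a,\beta)\in T.$$

**Proof.** By Lemma 3 we may replace $Q$ by $Q^0$. By (12) and (16), w.h.p. $Q^0$ has Lipschitz constant at most $C$ on $T$. Applying (9) on a finite net, we see that it suffices to find the limit of $\mathrm EQ^0(a,\beta)$ at a fixed point.

Write this expectation as the integral over $\theta$ of $\mathrm Eq_i(a+\beta z_i)$, where $i$ is determined by $\theta_i\le\theta<\theta_i+1/N$. The integrand is taken to be zero if there is no such $i$. By (16), it is dominated by $C\omega(\theta)$.

Fix $\theta\ne0,w_\infty$ and the values of the two errors. By (10) and (11) we have the following limits, and eventually the following formulas for $|\tau|\le M$:

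$$\begin{array}{llll}
\theta<0: & \mu_i\to0, & z_i\to0, & \operatorname{dist}(P_i,S_\tau)=\operatorname{dist}((x_i-\tau,\ y_i),V);\\[2pt]
0<\theta<w_\infty: & \mu_i,\ R-\mu_i\to\infty, & z_i\to\theta/w_\infty, & \operatorname{dist}(P_i,S_\tau)=|x_i-\tau|;\\[2pt]
\theta>w_\infty: & R-\mu_i\to0, & z_i\to1, & \operatorname{dist}(P_i,S_\tau)=\operatorname{dist}((\tau-x_i,\ R-y_i),V).
\end{array} \tag{19}$$

By dominated convergence, the integrand tends on these three ranges to

$$H(a-\theta),\qquad h(a+\beta\theta/w_\infty-\theta)-\mathrm E|Y|^p,\qquad H(\theta-a-\beta),$$

respectively. Their integrals are the three terms of $J_{w_\infty}(a,w_\infty-a-\beta)$. $\square$

**Proof of Theorem 1.** Suppose first that $w_\infty<\infty$. By Lemma 2 and continuity, w.h.p. the infimum of $Q$ over the whole family equals $\min_TQ$, and the optimal curves are exactly the minimizers on $T$ with $\beta>0$. Put

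$$a_\infty=\min(u_{w_\infty},\ w_\infty/2),\qquad\beta_\infty=w_\infty-2a_\infty.$$

This point belongs to $T$. By Lemmas 1 and 4, any fixed neighbourhood of $(a_\infty,\beta_\infty)$ w.h.p. contains all minimizers of $Q$ on $T$.

**Case (i).** Here $w_\infty<w_p(\kappa)$. Put $\tau_0=w_\infty/2$. By Lemma 1, $(a_\infty,\beta_\infty)=(\tau_0,0)$ and

$$\Delta:=H(\tau_0)-\tau_0\,g(\tau_0)>0.$$

We must show that the minimizers have $\beta$ exactly equal to $0$. For $0<\rho<1$ define

$$\xi_i(\rho)=\inf\Big\{\big(z_i-\tfrac12\big)\frac{q_i(\tau')-q_i(\tau)}{\tau'-\tau}\ :\ \tau,\tau'\in[\tau_0-\rho,\tau_0+\rho],\ \tau\ne\tau'\Big\}.$$

These variables are independent, and $|\xi_i(\rho)|\le CZ_i^{p+2}\omega(\theta_i)$ by (16).

Let $\rho\to0$ in any manner along our sequence, or along a subsequence. The function $\operatorname{dist}(\cdot,V)^p$ is $C^1$ outside three lines, and $|\cdot|^p$ is $C^1$ outside the origin. So in each line of (19), for almost all values of the errors, all the difference quotients converge uniformly to the derivative of the limiting function at $\tau_0$. Dominated convergence, as in Lemma 4, gives

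$$\frac1N\sum_i\mathrm E\xi_i(\rho)\to-\frac12\int_{-\infty}^0H'(\tau_0-\theta)\,d\theta+\int_0^{w_\infty}\Big(\frac\theta{w_\infty}-\frac12\Big)h'(\tau_0-\theta)\,d\theta-\frac12\int_{w_\infty}^\infty H'(\theta-\tau_0)\,d\theta.$$

Each outer term equals $H(\tau_0)/2$. The middle term equals $-\tau_0g(\tau_0)$, and it is absent if $w_\infty=0$. So the limit is $\Delta$.

Since $\rho\to0$ was arbitrary, there is a fixed $\rho>0$ for which $N^{-1}\sum\mathrm E\xi_i(\rho)\ge\Delta/2$ eventually. By (9), w.h.p. $N^{-1}\sum\xi_i(\rho)\ge\Delta/4$.

Let $\beta>0$ and $[a,a+\beta]\subset[\tau_0-\rho,\tau_0+\rho]$. Taking $\tau=a+\beta/2$ and $\tau'=a+\beta z_i$, we obtain $q_i(\tau')-q_i(\tau)\ge\beta\,\xi_i(\rho)$. By Lemma 3, w.h.p. all such pairs $(a,\beta)$ satisfy

$$Q(a,\beta)-Q(a+\beta/2,\ 0)\ge\beta\Big(\frac\Delta4-C\varepsilon\Big)>0.$$

Thus w.h.p. every minimizer on $T$ is a step, and $F_p$ does not attain its infimum.

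**Case (ii).** We distinguish two subcases.

**Subcase (ii1).** Let $w_\infty<\infty$. Either $w_\infty>w_p(\kappa)$, or $\kappa>\kappa_p$ and $u_{w_\infty}<0$. In both situations $a_\infty=u_{w_\infty}$ and $\beta_\infty>0$. So w.h.p. all minimizers on $T$ have $\beta>0$, and the infimum is attained. Their closeness to $(a_\infty,\beta_\infty)$ and the continuity of $u_w$ give (5).

**Subcase (ii2).** Let $w_\infty=\infty$. Apply Lemma 2 with $\eta=\min(1,\nu)/4$. W.h.p. all curves with $Q\le Q(0,w)$ have their parameters in a compact set on which $\beta\ge w/2$. So the infimum is attained. The left-hand side of (5) is at most $2\eta w+2|u_0|\le\nu w$. $\square$

The family of curves keeps its form when the ordinate is rescaled, but orthogonal distances change. If $\kappa$ is known, this can be used to repair the estimate. For $\lambda>0$ put

$$F_{p,\lambda}=\sum_{i=1}^m\Big(\lambda^2\big(f_i-f(t_i+\delta_i)\big)^2+\delta_i^2\Big)^{p/2}.$$

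**Corollary 1.** *In the setting of Theorem 1, let $\lambda=\kappa_p/\kappa$. For every $\nu>0$ and $j\ge1$ there are $\sigma_0,C>0$ such that, if $\sigma\le\sigma_0$ and $w\ge\nu$, then with probability at least $1-C(m\sigma)^{-j}$ the functional $F_{p,\lambda}$ attains its infimum and every minimizer satisfies $|c^*/c^0-1|\le\nu$. No other constant $\lambda>0$ has this property.*

**Proof.** The functional $F_{p,\lambda}$ is $F_p$ for the data $(t_i,\lambda f_i)$. These follow (4) with $A$ and $\kappa$ replaced by $\lambda A$ and $\lambda\kappa$. By (10), each end of the true rise moves by at most $\varepsilon|\ln\lambda|$ times its length. So $w$ changes by a factor $1+o(1)$, and Theorem 1 applies with $\zeta/2$ in place of $\zeta$.

If $\lambda\kappa=\kappa_p$, then the threshold and all the numbers $u_w$ vanish. The assertion follows from (5) with a smaller $\nu$, because $c$ is inversely proportional to the length of the rise.

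If $\lambda\kappa\ne\kappa_p$, then $u_w\ne0$. For any fixed $w$ above the threshold, the limit in (6) then differs from $1$. $\square$

**Remark 1.** *For $\kappa=1$, numerical solution of $H(u)=ug(u)$ gives*

$$w_1(1)\approx0.215,\qquad w_2(1)\approx0.260.$$

*Evaluating the expectation in (8) in polar coordinates shows that $\kappa_1$ and $\kappa_2$ are, respectively, the roots of*

$$\int_0^{\pi/2}\sqrt{\cos^2z+\kappa^2\sin^2z}\;dz=2\kappa-2+\sqrt{1+\kappa^2},\qquad(\kappa^2-1)\Big(\frac\pi2+\arctan\kappa\Big)+\kappa=\frac\pi2.$$

*Numerically, $\kappa_1\approx1.081$ and $\kappa_2\approx1.095$. The proofs do not use these decimal values. The usual standardization $\lambda=1/\kappa$, which equalizes the two error variances, thus leaves a positive threshold. The ordinate has to be stretched by about a further 8.1% for least orthogonal absolute deviations, and 9.5% for total least squares.*

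**Remark 2.** *For the function (1) we have $\Lambda\sim(1+1/\gamma)\ln(A/\sigma)$. So for $\kappa<\kappa_p$ the critical value of the true parameter $c^0$ is asymptotically*

$$\frac{(1+1/\gamma)\ln(A/\sigma)}{w_p(\kappa)\,\sigma}.$$

*By Lemma 2, Theorem 1 also holds under the constraint $c\ge0$ used in [7]. It applies to each fixed $\sigma\le\sigma_0$ as $m\to\infty$. For (1), however, the quantity $\varepsilon$ in (10) decreases only logarithmically, so the $\sigma_0$ supplied by the proof is very small. We make no claim for larger errors, or at the critical value $w=w_p(\kappa)$ itself.*
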